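# Direction reversals in the control of a moving cantilever beam with a tip-mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a non-uniform Euler–Bernoulli beam, with positive $C^4$ coefficients and a tip-mass, which is steered by translating its cantilever joint. This model is known to be approximately controllable in any time $T$. We ask how often the joint and the tip-mass have to change direction when the size of the input is unrestricted. We prove that a finite number $r(T)$ of reversals of the joint suffices for all initial states, all targets and every accuracy. One reversal suffices when $T$ is at least the sum of the natural periods. As $T\to0$, $r(T)$ has the exact order $\ell^2/T$, where $\ell=\int_0^L(\rho/EI)^{1/4}dx$. If only $\gamma\ell^2/T$ reversals are allowed, with $\gamma<1/(4\pi)$, then in the limit the beam cannot be brought any closer to any target. In contrast, whenever the tip-mass is set in motion from a steady-state, it reverses infinitely often. The number $N(t)$ of its reversals later than $t$ after it starts satisfies $\limsup_{t\to0}tN(t)\ge\ell^2/(4\pi)$, and this constant is optimal.

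*Key words:* Approximate controllability, fast controls, motion planning, non-uniform beam, sign changes.

## 1 Introduction

Consider a beam of length $L$ which carries a tip-mass at $x=0$ and is clamped to a movable joint at $x=L$:

$$\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0,\tag{1.1}$$
$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\tag{1.2}$$
$$Jw_{xtt}(0,t)-EI(0)w_{xx}(0,t)=0,\tag{1.3}$$
$$w(L,t)=f(t),\qquad w_x(L,t)=0.\tag{1.4}$$

Throughout, $m,J>0$, the functions $\rho,EI\in C^4[0,L]$ are strictly positive, and states and inputs are real. The input $f$ is the position of the joint. We put

$$\ell=\int_0^L\big(\rho(x)/EI(x)\big)^{1/4}dx.$$

Chatterjee, Batra and Natarajan [4] used generating functions to show that this model can be moved between steady-states, and is approximately controllable, in any time $T>0$. Their input is a series in the derivatives of a flat output, from which the shape of the motion cannot be read off. Since the input is the position of a cart, it is natural to ask how many times the cart must turn around, and to ask the same of the load it carries.

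Call a sign change of $\dot f$ a *reversal*. Let $r(T)$ be the least $r$ for which the model is approximately controllable over $[0,T]$ by inputs with at most $r$ reversals. No bound is placed on the size of $f$. Let $\omega_1<\omega_2<\cdots$ be the natural frequencies. We prove the following.

1. The number $r(T)$ is finite for every $T>0$. It equals $1$ for $T\ge\sum_{n\geq1}2\pi/\omega_n$ and exceeds $1$ for $T<2\pi/\omega_1$ (Theorems 3.2 and 3.4).
2. We have $1/(4\pi)\le\liminf_{T\to0}Tr(T)/\ell^2\le\limsup_{T\to0}Tr(T)/\ell^2<12$. Below the lower constant, no progress towards any target is possible in the limit $T\to0$ (Theorems 4.2 and 4.3).
3. If the beam starts from a steady-state and the tip-mass moves at all, then the tip-mass reverses infinitely often. The number $N(t)$ of its reversals later than $t$ after it starts satisfies $\limsup_{t\to0}tN(t)\ge\ell^2/(4\pi)$. Monotone inputs come arbitrarily close to this constant (Theorem 5.3).

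The constants in the second result do not match, and we do not prove that $Tr(T)$ converges.

Fast controls are usually measured by their norm, which grows like $e^{C/T}$ for one-dimensional equations of Schrödinger type [13], [20]. Sign constraints on the input are studied in [3], [14], and switchings of time-optimal controls are counted for finite-dimensional systems in [5], [12]. Lower bounds on sign changes are classical for functions with a spectral gap, see [7] and the robust version in [11]. These bounds do not apply directly here, since the Fourier transform of $\dot f$ is constrained only on a sequence of density zero. We know of no earlier result giving the order of the number of sign changes needed to control a beam in small time.

Transfer functions of non-collocated beams are known to have positive real zeros [16], and such zeros are known to force zero crossings of step responses [6]. Our contribution for the tip-mass is the sharp rate at which the reversals accumulate, for arbitrary inputs.

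Several of our tools are borrowed. Convolving positive kernels to cancel modes is the idea behind input shaping [18], and Haraux and Komornik [8] used it for infinitely many frequencies. Adding a large input which has no net effect is familiar from controllability with positive inputs [3]. Proposition 4.1 uses interpolation in the manner of Tijdeman's estimates for exponential sums [21]. Proposition 5.1 adapts the comparison argument for Descartes systems in [19] and [2, Section 3.2].

Section 2 puts the model in modal form. Section 3 constructs inputs with few reversals, and Section 4 proves the lower bound. Section 5 treats the tip-mass. The spectral estimates are proved in Appendix A.

**Notations.** We write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$, extending $g$ by zero outside its interval of definition. The Laplace transform is $\mathcal L$. The number of sign changes of a function on an interval is the supremum of those $n$ for which it takes strictly alternating signs at $n+1$ ordered points. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

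## 2 Modal form

The state-space is

$$Z=\{[u\ v\ \alpha\ \beta]\in H^2(0,L)\times L^2(0,L)\times\mathbb R^2\mid u_x(L)=0\}.$$

Give $X=L^2(0,L)\times\mathbb R^2$ the norm $\|[v\ \alpha\ \beta]\|_X^2=\int_0^L\rho v^2dx+m\alpha^2+J\beta^2$. The energy and the norm of $z\in Z$ are defined by

$$2E(z)=\int_0^LEIu_{xx}^2dx+\|[v\ \alpha\ \beta]\|_X^2,\qquad\|z\|^2=2E(z)+\int_0^Lu^2dx.$$

The steady-states are the vectors $[u\ 0\ 0\ 0]$ with $u$ constant. For $u\in H^2(0,L)$ let $\underline u=[u\ u(0)\ u_x(0)]\in X$. Let $V=\{u\in H^2(0,L)\mid u(L)=u_x(L)=0\}$.

An *input* for $z_0=[u_0\ v_0\ \alpha_0\ \beta_0]$ is a function $f\in C^2[0,T]$ with $f(0)=u_0(L)$. By [4, Proposition 2.3], each input determines a unique weak solution $z\in C([0,T];Z)$ with $z(0)=z_0$. It has the form $z(t)=[w(\cdot,t)\ w_t(\cdot,t)\ w_t(0,t)\ w_{xt}(0,t)]$, where $w(L,t)=f(t)$ and

$$\frac{d^2}{dt^2}\langle\underline w,\underline\varphi\rangle_X=-\int_0^LEIw_{xx}\varphi_{xx}dx\qquad\forall\,\varphi\in V.\tag{2.1}$$

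**Definition 2.1.** For $r\ge0$, $\mathcal R_r(T,z_0)$ is the set of states $z(T)$ reached from $z_0$ by inputs $f$ such that $\dot f$ has at most $r$ sign changes. The least integer $r$ for which $\mathcal R_r(T,z_0)$ is dense in $Z$ for every $z_0\in Z$ is denoted by $r(T)$.

The space $V$ embeds compactly and densely in $X$. So $X$ has an orthonormal basis $\{\underline{\phi_n}\}_{n\ge1}$ of eigenfunctions of the form $\int_0^L EIu_{xx}^2dx$ on $V$, with eigenvalues $\omega_n^2>0$. For $s=i\omega_n$, the function $\phi_n\in V$ solves

$$(EIu_{xx})_{xx}+s^2\rho u=0,\quad ms^2u(0)+(EIu_{xx})_x(0)=0,\quad Js^2u_x(0)=EI(0)u_{xx}(0).\tag{2.2}$$

Let $G(\cdot,s)$ and $H(\cdot,s)$ solve (2.2) with $(u(0),u_x(0))$ equal to $(1,0)$ and $(0,1)$, respectively. In terms of the generating functions of [4], $G=\sum g_ks^{2k}$ and $H=\sum h_ks^{2k}$. Define

$$D(s)=G(L,s)H_x(L,s)-H(L,s)G_x(L,s),\qquad\mathbf G(s)=\frac{H_x(L,s)}{D(s)}.$$

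The zeros of $D$ are the points $\pm i\omega_n$. Let $b_n=\langle\underline1,\underline{\phi_n}\rangle_X$ and $B=\ell/\sqrt2$.

**Proposition 2.2.**

(a) *The eigenvalues are simple, and there is an integer $n_0$ such that*
$$\nu_n:=\ell\sqrt{\omega_n}/\pi=n+n_0+\tfrac12+O(1/n).\tag{2.3}$$

(b) *Every $b_n$ is nonzero, $|b_n|\asymp1/n$ and $\phi_n(0)=O(1/n)$.*

(c) *There is a $c_0>0$ such that, as $s\to\infty$ in any sector $|\arg s|\le\theta<\pi/2$,*
$$\mathbf G(s)=\frac{c_0}{\sqrt s}\sum_\pm e^{\mp i\pi/4}e^{-(1\mp i)B\sqrt s}\big(1+O(|s|^{-1/2})\big).\tag{2.4}$$

The proof is in Appendix A. For $z=[u\ v\ \alpha\ \beta]$ let

$$q_n=\langle\underline{u-u(L)},\underline{\phi_n}\rangle_X,\qquad p_n=\langle[v\ \alpha\ \beta],\underline{\phi_n}\rangle_X.$$

Put $\omega_0=\nu_0=0$, $\zeta_0(z)=u(L)$ and $\zeta_n(z)=(ip_n/\omega_n-q_n)/b_n$ for $n\ge1$. Then

$$2E(z)=\sum_{n\ge1}\omega_n^2b_n^2|\zeta_n|^2\asymp\sum_{n\ge1}\omega_n|\zeta_n|^2,\qquad\|z\|^2\asymp\zeta_0^2+E(z).\tag{2.5}$$

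Every sequence $(\zeta_n)$ with $\zeta_0$ real and this sum finite comes from a unique state. By (2.1), $\dot q_n=p_n-b_n\dot f$ and $\dot p_n=-\omega_n^2q_n$. Hence $\dot\zeta_n=i\omega_n\zeta_n+\dot f$, which gives

$$e^{-i\omega_nT}\zeta_n(z(T))-\zeta_n(z_0)=\int_0^T\dot f(t)e^{-i\omega_nt}dt\qquad\forall\,n\ge0.\tag{2.6}$$

## 3 Controllability with few reversals

For $p\ge0$, let $\chi_p$ be the infinite convolution of the uniform probability densities on the intervals $[0,2\pi/\omega_n]$, $n>p$. It is a $C^\infty$ function supported in $[0,\sum_{n>p}2\pi/\omega_n]$, see [9, Theorem 1.3.5]. It is log-concave, because convolutions and limits preserve log-concavity. Also

$$|\hat\chi_p(\omega)|=\prod_{n>p}\left|\frac{\sin(\pi\omega/\omega_n)}{\pi\omega/\omega_n}\right|,$$

so $\hat\chi_p(\omega_n)=0$ exactly when $n>p$.

We first reduce the problem to finding one motion of the joint which has no net effect.

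**Proposition 3.1.** *Suppose that a nonzero real $g\in C^\infty(\mathbb R)$ is supported in $[0,T]$, has at most $r$ sign changes and satisfies $\hat g(\omega_n)=0$ for all $n\ge0$. Then, for every $z_0$, the set $\mathcal R_r(T,z_0)$ contains each $z_1$ such that $\zeta_n(z_1)=e^{i\omega_nT}\zeta_n(z_0)$ for all large $n$. In particular $r(T)\le r$, and any two steady-states can be joined exactly with at most $r$ reversals.*

**Proof.** Let $d_n=e^{-i\omega_nT}\zeta_n(z_1)-\zeta_n(z_0)$, and let $I$ be a compact interval of positive length on which $g$ has no zero. Take $p$ so large that $d_n=0$ for $n>p$ and some translate $\chi$ of $\chi_p$ is supported in $I$.

Choose a real polynomial $Q$ with $Q(i\omega_n)\hat\chi(\omega_n)=d_n$ for $0\le n\le p$. Then $g_1=Q(d/dt)\chi$ is supported in $I$, and $\hat g_1(\omega_n)=d_n$ for all $n$. For large $K$, the function $g_1+Kg$ has the same sign as $g$ everywhere. By (2.6), the input with $\dot f=g_1+Kg$ steers $z_0$ to $z_1$. Such states $z_1$ are dense by (2.5). ∎

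**Theorem 3.2.** *If $T\ge\sum_{n\ge1}2\pi/\omega_n$, then $r(T)=1$. If $T<2\pi/\omega_1$, then $r(T)\ge2$.*

**Proof.** In the first case $g=\dot\chi_0$ has one sign change and satisfies the hypotheses of Proposition 3.1. So $r(T)\le1$. If $z_0=0$ and $f$ is monotone, then (2.6) gives $|\zeta_1(z(T))|\le|\zeta_0(z(T))|$. So $r(T)\ne0$.

Now let $T<2\pi/\omega_1$ and $z_0=0$. If $f$ has at most one reversal, then $(t-t_1)\dot f(t)$ has one sign for some $t_1\in[0,T]$. The function

$$\varphi(t)=\sin\frac{\omega_1(t-t_1)}2\,\cos\frac{\omega_1(t-T/2)}2$$

is a combination of $1$ and $e^{\pm i\omega_1t}$ with bounded coefficients. It satisfies $\varphi(t)/(t-t_1)\ge c$ on $[0,T]$, with $c$ independent of $t_1$. Therefore the coordinates of $z(T)$ satisfy

$$|\zeta_2|\le|\zeta_0|+\omega_2\int_0^T|t-t_1||\dot f|\,dt\le|\zeta_0|+C\Big|\int_0^T\varphi\dot f\,dt\Big|\le C(|\zeta_0|+|\zeta_1|).$$

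Hence $\mathcal R_1(T,0)$ is not dense. ∎

For small $T$ we take $g(t)=\psi(t)\cos\Omega t$, where $\psi\ge0$ and $\Omega$ lies about midway between two consecutive frequencies. Cancelling the modes one at a time would lose a logarithm in the length of the support. We therefore cancel the modes near and above $\Omega$ in two groups. Let

$$A_0=4+\frac\pi2+\frac{\log3}2,\qquad\text{so that}\quad A_0^2/\pi<12.$$

**Proposition 3.3.** *Fix $A>A_0$. For every large integer $N$ there is a nonzero $\psi\ge0$ in $C^\infty(\mathbb R)$, supported in $[0,A\ell^2/(\pi N)]$, such that $\hat\psi(\omega_n\pm\Omega)=0$ for all $n\ge0$, where $\Omega=(\pi N/\ell)^2$.*

**Proof.** Take $\ell^2/(\pi N)$ as the unit of time. The frequencies to be cancelled become

$$a_n^\pm=\pi|\nu_n^2\pm N^2|/N.$$

They are nonzero for large $N$ by (2.3). Fix $\theta\in(1/2,1)$ and $\epsilon>0$.

The measure $(\delta_0+\delta_{\pi/a})/2$ cancels the frequency $a$. Convolve these measures over all $a_n^+$, and over those $a_n^-$ with $\nu_n<\theta N$. The result is a probability measure supported in an interval of length

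$$\sum_{n\ge0}\frac N{N^2+\nu_n^2}+\sum_{\nu_n<\theta N}\frac N{N^2-\nu_n^2}\ \longrightarrow\ \frac\pi2+\frac12\log\frac{1+\theta}{1-\theta}\qquad(N\to\infty).\tag{3.1}$$

Two families remain, namely $\{a_n^-\mid\nu_n>N\}$ and $\{a_n^-\mid\theta N\le\nu_n<N\}$. List either one as $a_1<a_2<\cdots$. By (2.3), $a_j\to(2j-1)\pi$ for each $j$, and $a_{j+1}-a_j\ge2\pi\theta-o(1)$ uniformly in $j$. So for large $N$ the gaps of $\Lambda=\{\pm a_j\}$ exceed a fixed number $\kappa>\pi$.

Under this gap condition, Ingham's inequality [10] states that every finite sum satisfies

$$\max_{a\in\Lambda}|c_a|\le C_\kappa\int_{-1}^1\Big|\sum_{a\in\Lambda}c_ae^{-iat}\Big|\,dt.$$

By the Hahn–Banach theorem, any summable sequence $(d_a)$ then equals $(\hat h(a))$ for some $h\in L^\infty(-1,1)$ with $\|h\|_\infty\le C_\kappa\sum|d_a|$.

Fix a smooth $\chi\ge0$ which is positive on $[-\frac12,\frac12]$ and supported in $[-\frac12-\epsilon,\frac12+\epsilon]$. Put $\psi_0(t)=\chi(t-\frac12)+\chi(t+\frac12)$. Then $\psi_0\ge c$ on $[-1,1]$, and $\hat\psi_0(a)=2\cos(a/2)\hat\chi(a)$ vanishes at the odd multiples of $\pi$. Dominated convergence gives $\sum_{a\in\Lambda}|\hat\psi_0(a)|\to0$ as $N\to\infty$.

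Choose $h$ as above for $d_a=\hat\psi_0(a)$. For large $N$, the function $\psi_0-\operatorname{Re}h$ is nonnegative and nonzero. It cancels $\Lambda$ and is supported in an interval of length $2+2\epsilon$.

Finally, convolve the measure in (3.1), the two functions just constructed, and a smooth probability density on $[0,\epsilon]$. If $\theta$ is close to $1/2$ and $\epsilon$ is small, the total length is less than $A$ for large $N$. A translation completes the proof. ∎

**Theorem 3.4.** *The number $r(T)$ is finite for every $T>0$, and $\limsup_{T\to0}Tr(T)/\ell^2\le A_0^2/\pi$.*

**Proof.** Fix $A>A_0$. For small $T$, apply Proposition 3.3 with $N=\lceil A\ell^2/(\pi T)\rceil$, and let $g(t)=\psi(t)\cos\Omega t$. Then $g$ is supported in $[0,T]$ and $\hat g(\omega_n)=0$ for all $n\ge0$. Its number of sign changes is at most

$$1+\Omega T/\pi=(A^2/\pi+o(1))\,\ell^2/T.$$

Now apply Proposition 3.1. The same $g$ serves on every longer interval. ∎

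## 4 Necessary number of reversals

The next proposition is the key step. If a function has few sign changes, then its Fourier transform is large on a whole interval, of length almost $1/2$, not far from the origin. No bound on the size of the function is assumed.

**Proposition 4.1.** *Fix $\eta>0$ and $\delta\in(0,1/4)$. There are $r_0,c>0$ with the following property. If $r\ge r_0$ is an integer and a real $g\in C[-\pi,\pi]$ has at most $r$ sign changes, then there is an $x_*\in[0,(1+\eta)r/2]$ such that*

$$|\hat g(x)|\ge c\max_{|y|\le1}|\hat g(y)|\qquad\text{whenever }|x-x_*|\le\delta.$$

**Proof.** Assume $g\ne0$. Put $k=r/2$ and $F(x)=\hat g(-x)$, and note that $|F|$ is even.

Choose $\tau_1,\dots,\tau_r\in[-\pi,\pi]$ such that $g(\tau)\prod_j\sin((\tau-\tau_j)/2)$ has one sign, placing unused points at $-\pi$. Let $P(Y)=\prod_j(Y-e^{i\tau_j})$. Since $e^{-ik\tau}P(e^{i\tau})$ is a constant multiple of this product of sines,

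$$\int_{-\pi}^\pi|g(\tau)P(e^{i\tau})|\,d\tau=\Big|\int_{-\pi}^\pi g(\tau)e^{-ik\tau}P(e^{i\tau})\,d\tau\Big|\le\sum_{j=0}^r\binom rj|F(j-k)|.\tag{4.1}$$

For an integer $n\ge r$, divide by $P$ to get

$$Y^n=P(Y)Q(Y)+\sum_{j<r}R_jY^j.$$

Let $\mathsf h_p$ and $\mathsf e_p$ denote the complete and elementary symmetric polynomials. The quotient is $Q(Y)=\mathsf h_{n-r}(e^{i\tau_1},\dots,e^{i\tau_r},Y)$. By Cramer's rule, and by continuity for repeated points, $R_j$ is up to sign the Schur polynomial of shape $(n-r+1,1^{r-1-j})$ in the roots of $P$.

Schur polynomials have nonnegative coefficients. By Pieri's rule, this one is a summand in the Schur expansion of $\mathsf h_{n-r}\mathsf e_{r-j}$, see [15, Chapter I]. Counting monomials gives

$$|Q(e^{i\tau})|\le\binom nr,\qquad|R_j|\le\binom nr\binom rj.$$

Let $x\ge k+1$ and write $x=n-k+\theta$ with $n$ an integer and $0\le\theta<1$. Put $Y=e^{i\tau}$ in the division formula, multiply by $g(\tau)e^{i(\theta-k)\tau}$ and integrate. Using (4.1) we get

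$$|F(x)|\le\binom nr\Big[\sum_{j=0}^{r-1}\binom rj|F(j-k+\theta)|+\sum_{j=0}^r\binom rj|F(j-k)|\Big].\tag{4.2}$$

We remove the growing factor with the multiplier

$$W(x)=\frac1{2\pi}\int_{-\pi}^\pi\big(2\cos\tfrac\tau2\big)^re^{ix\tau}d\tau=\frac{r!}{\Gamma(k+1+x)\Gamma(k+1-x)}.$$

It is even, it is positive and log-concave on $[-k,k]$, and $W(j-k)=\binom rj$. Hence $W(j-k+\theta)\ge\binom rj/r$ for $j<r$. The reflection formula for $\Gamma$ gives, for $x\ge k+1$,

$$\binom nr|W(x)|\le\frac{\Gamma(x+k+1)}{r!\,\Gamma(x-k+1)}\cdot\frac{r!\,\Gamma(x-k)}{\pi\Gamma(x+k+1)}=\frac1{\pi(x-k)}.$$

Since $r^2+r+1\le\pi r^2$, it follows from (4.2) that

$$|F(x)W(x)|\le r^2\max_{|y|\le k}|F(y)W(y)|\qquad\text{for }|x|\ge k+1.\tag{4.3}$$

Now let $M=\lfloor\sqrt k\rfloor$, $S(x)=\big(\frac{\sin(x/k)}{x/k}\big)^M$ and $U=FWS$. On $[-k,k]$ we have $S\ge(\sin1)^M$. For $|x|\ge(1+\eta)k$ we have $|S(x)|\le(q\sin1)^M$, where $q<1$ depends only on $\eta$. For large $r$ and these $x$, (4.3) gives

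$$|U(x)|\le r^2q^M\|U\|_\infty\le\tfrac12\|U\|_\infty.$$

So $|U|$ attains its maximum over $\mathbb R$ at some $x_*\in[0,(1+\eta)k]$.

The function $U$ is entire, of exponential type at most $\sigma=2\pi+M/k$. A real entire function $u$ of type at most $\sigma$ with $|u|\le1$ on $\mathbb R$ satisfies $(u')^2+\sigma^2u^2\le\sigma^2$ there [1, Section 11.4]. Applying this to the real part of $U/U(x_*)$ gives

$$|U(x)|\ge\|U\|_\infty\cos(\sigma\delta)\qquad\text{for }|x-x_*|\le\delta.$$

Here $\sigma\delta\to2\pi\delta<\pi/2$ as $r\to\infty$. Finally, $|WS|\le W(0)$ on $\mathbb R$. Since $W(1)/W(0)=k/(k+1)$, we also have $WS\ge W(0)/2$ on $[-1,1]$ for large $r$. The claim follows. ∎

**Theorem 4.2.** *Fix $0<\gamma<1/(4\pi)$. There are $T_0,C>0$ such that, for all $T\le T_0$, $z_0\in Z$ and $z_T\in\mathcal R_{\gamma\ell^2/T}(T,z_0)$,*

$$|\zeta_n(z_T)-e^{i\omega_nT}\zeta_n(z_0)|^2\le CT^{3/2}\big(E(z_0)+E(z_T)\big)\quad\text{whenever }\omega_n\le2\pi/T.\tag{4.4}$$

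*Consequently, for all $z_0,z_1\in Z$,*

$$\lim_{T\to0}\operatorname{dist}\big(z_1,\mathcal R_{\gamma\ell^2/T}(T,z_0)\big)=\|z_1-z_0\|.\tag{4.5}$$

**Proof.** Choose $\eta,\delta>0$ with $\sqrt{\pi\gamma(1+\eta)}<2\delta<1/2$. Let $f$ steer $z_0$ to $z_T$ with at most $r=\lfloor\gamma\ell^2/T\rfloor$ reversals. Apply Proposition 4.1 to

$$g(\tau)=\frac T{2\pi}\dot f\Big(\frac T2+\frac{T\tau}{2\pi}\Big).$$

With $x_n=\omega_nT/(2\pi)$, the left side of (4.4) equals $|\hat g(x_n)|^2$ by (2.6).

By (2.3), $\omega_{n+1}-\omega_n=2\pi\sqrt{\omega_n}/\ell+O(1)$. So whenever $x_n\le x_*+1$,

$$x_{n+1}-x_n\le\Delta:=\frac{\sqrt{2\pi T(x_*+1)}}\ell+CT\le\sqrt{\pi\gamma(1+\eta)}+o(1).$$

Let $I=[x_*-\delta,x_*+\delta]$ if $x_*\ge1$, and $I=[x_*+\delta/2,x_*+\delta]$ otherwise. In both cases $\Delta\le|I|$ for small $T$. So $I$ contains at least $|I|/(2\Delta)\ge c\,(T(x_*+1))^{-1/2}$ of the points $x_n$. Each of them has $\omega_n\ge c(x_*+1)/T$. Proposition 4.1 and (2.5) now give

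$$cT^{-3/2}\max_{|y|\le1}|\hat g(y)|^2\le\sum_{x_n\in I}\omega_n|\hat g(x_n)|^2\le C\big(E(z_0)+E(z_T)\big),$$

which proves (4.4).

The constant input shows that the upper limit in (4.5) is at most $\|z_1-z_0\|$. Conversely, take any bounded sequence of states $z_T\in\mathcal R_{\gamma\ell^2/T}(T,z_0)$ with $T\to0$. By (4.4), $\zeta_n(z_T)\to\zeta_n(z_0)$ for each $n$. So $z_T\to z_0$ weakly, and $\liminf\|z_1-z_T\|\ge\|z_1-z_0\|$. ∎

**Theorem 4.3.** *We have*

$$\frac1{4\pi}\le\liminf_{T\to0}\frac{T\,r(T)}{\ell^2}\le\limsup_{T\to0}\frac{T\,r(T)}{\ell^2}<12.$$

*The same bounds hold for the least number of reversals in an exact transfer, in time $T$, between two distinct steady-states.*

**Proof.** The lower bounds follow from (4.5). The upper bounds follow from Proposition 3.1, applied to the function $g$ in the proof of Theorem 3.4. ∎

**Remark 4.4.** Start from a steady-state and displace the joint by one unit in a small time $T$. With at most $\gamma\ell^2/T$ reversals, where $\gamma<1/(4\pi)$, the case $n=0$ of (4.4) shows that the residual energy is at least $cT^{-3/2}$. By (2.5)–(2.6), a fixed smooth monotone step, rescaled to $[0,T]$, leaves energy at most $CT^{-3/2}$. So all these reversals gain at most a constant factor over a plain ramp, whereas $12\ell^2/T$ reversals can make the residual energy zero. □

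## 5 Reversals of the tip-mass

We use Descartes' rule for real exponential sums. A nonzero sum with $M+1$ terms has at most $M$ real zeros, counted with multiplicity. If it has $M$ zeros, then its coefficients are nonzero and alternate in sign.

Call a sum $e^{-s_0t}+\sum_{j=1}^Mc_je^{-s_jt}$, with $s_0<\dots<s_M$, *monic*. Given the exponents, there is exactly one monic sum with $M$ prescribed distinct zeros.

**Proposition 5.1.** *Let $s_0<\dots<s_M$ and $s_0=s_0'<\dots<s_M'$ satisfy $s_j\le s_j'$. Let $0\le n<M$, and let $0<\epsilon<t_n<\dots<t_1$ and $t_n'<\dots<t_1'$ satisfy $t_i\le t_i'$. Suppose that a monic sum $\psi$ with exponents $s_j'$ vanishes at every $t_i'$.*

*Then there is a monic sum $\varphi$ with exponents $s_j$ such that $\|\varphi\|_{L^2(0,\epsilon)}\le\|\psi\|_{L^2(0,\epsilon)}$, and whose zeros are simple and consist of $t_1,\dots,t_n$ and $M-n$ points of $(0,\epsilon)$. If $\bar t$ is its largest zero, then*

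$$0\le e^{s_0t}\varphi(t)\le1\ \text{ for }t\ge\bar t,\qquad\int_{\bar t}^\infty\big(1-e^{s_0t}\varphi(t)\big)dt\le\sum_{j=1}^M\frac1{s_j-s_0}.\tag{5.1}$$

**Proof.** We may assume that $\psi$ has the least $L^2(0,\epsilon)$ norm among the sums satisfying the hypothesis. Suppose it has only $p<M-n$ sign changes in $(0,\epsilon)$. Take a nonzero sum with exponents $s_1',\dots,s_{n+p+1}'$ which vanishes at these $p$ points and at the $t_i'$. Its product with $\psi$ has one sign on $(0,\epsilon)$, while minimality makes it orthogonal to $\psi$. This is impossible, so $\psi$ has $M-n$ zeros in $(0,\epsilon)$.

Next, keeping all $M$ zeros fixed, replace $s_j'$ by $s_j$ for $j=1,\dots,M$ in turn. Consider a step with $s_j<s_j'$. The difference $\varphi_{\rm old}-\varphi_{\rm new}$ has $M+1$ terms and the same $M$ zeros. Its $j$-th coefficient, that of $e^{-s_jt}$, has sign $(-1)^{j-1}$. So its first coefficient is positive, and it has the sign of $\varphi_{\rm new}$ everywhere. Hence $|\varphi_{\rm new}|\le|\varphi_{\rm old}|$.

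Then replace the zero $t_i'$ by $t_i$ for $i=n,\dots,1$ in turn. Consider a step with $t_i<t_i'$, and let $\Pi(t)$ be the product of the factors $t-t'$ over the $M-1$ unchanged zeros $t'$. The quotients $\varphi_{\rm new}/\Pi$ and $\varphi_{\rm old}/\Pi$ have the signs of $t-t_i$ and $t-t_i'$, respectively. Their difference never vanishes, because $\varphi_{\rm new}-\varphi_{\rm old}$ has only $M$ terms. It is positive at $t_i'$. Therefore $|\varphi_{\rm new}|\le|\varphi_{\rm old}|$ for $t<t_i$. The final sum is the required $\varphi$.

To prove (5.1), put $u_M=e^{s_0t}\varphi$ and $u_{j-1}=u_j+\dot u_j/(s_j-s_0)$. Each $u_j$ has $j+1$ terms and tends to $1$ at infinity, and $u_0=1$. By Rolle's theorem $u_j$ has $j$ zeros in $(0,\bar t\,]$, so $u_j(\bar t)\ge0$. Likewise all zeros of $\dot u_M$ lie to the left of $\bar t$, so $u_M$ increases from $0$ to $1$ on $[\bar t,\infty)$. Integrating the identity $1-u_M=\sum_{j=1}^M\dot u_j/(s_j-s_0)$ over $[\bar t,\infty)$ finishes the proof. ∎

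**Proposition 5.2.** *Let $0<s_0<s_1<\cdots$ satisfy $\sqrt{s_{j+1}}-\sqrt{s_j}\to\sqrt\lambda>0$. Let $v$ be real, bounded and continuous on $(0,\infty)$, with $(\mathcal Lv)(s_j)=0$ for all $j$. Suppose $v\not\equiv0$ on $(0,\tau)$, and let $N(t)$ be the number of its sign changes on $(t,\tau)$. Then $\limsup_{t\to0}tN(t)\ge\pi/(2\lambda)$.*

**Proof.** Suppose not. Choose $\mu>\lambda$ and $b\in(0,\pi)$ with $\limsup tN(t)<b/(2\mu)$. After decreasing $\tau$ and multiplying $v$ by a constant, we may assume that $v\ge1$ on $[\tau-2h,\tau]$ for some $h\in(0,\tau/2)$. After discarding finitely many $s_j$ and renumbering, we may also assume that

$$\sum_{j\ge1}\frac1{s_j-s_0}\le\frac h2,\qquad c_1:=\frac h2e^{-s_0(\tau-h)}-\|v\|_\infty\frac{e^{-s_0\tau}}{s_0}>0.\tag{5.2}$$

Choose an integer $p\ge1$ so large that $s_j':=s_0+\mu(j^2+2pj)\ge s_j$ for all $j$.

*Step 1: a comparison function.* By Poisson summation,

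$$\Theta(t):=\sum_{j\in\mathbb Z}(-1)^je^{bj-\mu j^2t}=\sqrt{\frac\pi{\mu t}}\sum_{k\ {\rm odd}}e^{(b+i\pi k)^2/(4\mu t)}.$$

Since $b<\pi$, the function $\Theta$ and all its derivatives tend to zero as $t\to0$. The dominant terms $k=\pm1$ contain the factor $\cos(\pi b/(2\mu t))$. So $\Theta$ has at least $(b/(2\mu)-o(1))/t$ sign changes on $(t,\infty)$. Define

$$\Theta_0=\prod_{j=0}^{p-1}\Big(\frac d{dt}+\mu j^2\Big)\Theta=\sum_{j\ge p}d_je^{-\mu j^2t}.$$

The $d_j$ are nonzero and alternate in sign. By Rolle's theorem at most $p$ sign changes are lost. So there is a $t_*\in(0,\tau)$ such that $\Theta_0$ has more than $N(t)$ sign changes on $(t,\infty)$ for every $t\le t_*$. Each derivative $\Theta_0^{(K)}$ has the same property, because differentiation loses no sign change on a half-line when the function vanishes at infinity.

Fix $j\ge p$. At $t=K/(\mu j^2)$, the ratio of the $i$-th term of $\Theta_0^{(K)}$ to the $j$-th has modulus $|d_i/d_j|(ye^{1-y})^K$, where $y=i^2/j^2$. The sum of these ratios over $i\ne j$ tends to zero as $K\to\infty$. Since the $d_j$ alternate, we can fix $K$ so that $\Theta_0^{(K)}$ has more than $N(t_*)$ sign changes on $(\tau,\infty)$.

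Multiplying $\Theta_0^{(K)}$ by $e^{(\mu p^2-s_0)t}$ and by a constant gives a function

$$\Psi(t)=e^{-s_0t}+\sum_{j\ge1}d_j'e^{-s_j't}.$$

It is bounded on $(0,\infty)$, and it has more than $N(t)$ sign changes on $(t,\infty)$ for *every* $t\in(0,\tau)$.

*Step 2: the contradiction.* Let $0<\epsilon<\tau-2h$ and $n=N(\epsilon)$. Choose points $\epsilon<t_n<\dots<t_1<\tau-2h$ such that $v(t)\prod_i(t-t_i)\ge0$ on $(\epsilon,\tau)$. Then $N(t_i)\ge i-1$. So $\Psi$ changes sign at points $t_n'<\dots<t_1'$ with $t_i'>t_i$.

For small $\vartheta>0$, the series for $e^{s_0\vartheta}\Psi(t+\vartheta)$ converges uniformly on $[0,\infty)$. A long partial sum $\psi$ is monic, is bounded by $\|\Psi\|_\infty+1$, and has zeros as close as we wish to the $t_i'$. Proposition 5.1 now gives a monic sum $\varphi$ with exponents $s_j$ such that $v\varphi\ge0$ on $(\epsilon,\tau)$ and

$$\int_0^\epsilon|\varphi|\,dt\le(\|\Psi\|_\infty+1)\epsilon.$$

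Using (5.1) and (5.2) we get

$$0=\int_0^\infty v\varphi\,dt\ge\int_{\tau-2h}^{\tau-h}\varphi\,dt-\|v\|_\infty\Big(\int_\tau^\infty\varphi\,dt+\int_0^\epsilon|\varphi|\,dt\Big)\ge c_1-C\epsilon.$$

Neither $c_1$ nor $C$ depends on $\epsilon$, so this fails for small $\epsilon$. ∎

**Theorem 5.3.** *Let $z_0$ be a steady-state, and let $f\in C^2[0,T]$ be an input for which $v=w_t(0,\cdot)$ is not identically zero. Let $t_0=\inf\{t\mid v(t)\ne0\}$, and let $N(t)$ be the number of sign changes of $v$ on $(t_0+t,T)$. Then*

$$\limsup_{t\to0}tN(t)\ge\frac{\ell^2}{4\pi}.\tag{5.3}$$

*The constant is optimal. Indeed, let $\eta>0$ and $z_0=0$, and take the increasing input $f(t)=\operatorname{erfc}(\eta/(2\sqrt t))$. If $T$ is small enough, then $t_0=0$ and*

$$\lim_{t\to0}tN(t)=\frac{\ell(\ell+\sqrt2\,\eta)}{4\pi}.\tag{5.4}$$

**Proof.** Subtracting the steady-state, we may take $z_0=0$. Extend $f$ to a $C^2$ function on $[0,\infty)$ which is eventually constant. By (2.5)–(2.6), the state is bounded, and hence so is $v$.

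For $\operatorname{Re}s>0$, (2.1) shows that $u=(\mathcal Lw)(\cdot,s)$ solves (2.2) with $u(L)=\mathcal Lf$ and $u_x(L)=0$. Writing $u=u(0)G+u_x(0)H$ and solving for $u(0)$ gives

$$\mathcal Lv=\mathbf G\,\mathcal L\dot f.\tag{5.5}$$

For real $s\to\infty$, (2.4) reads

$$\mathbf G(s)=2c_0s^{-1/2}e^{-B\sqrt s}\big(\cos(B\sqrt s-\pi/4)+o(1)\big).$$

So $\mathbf G$ has positive zeros $s_j$ with $\sqrt{s_{j+1}}-\sqrt{s_j}\to\pi/B$. Proposition 5.2, applied to $v(t_0+\cdot)$ with $\lambda=2\pi^2/\ell^2$, gives (5.3).

For the second claim, use the stated $f$ on all of $[0,\infty)$. The state is again bounded, since $\ddot f$ is integrable, and $\mathcal L\dot f=e^{-\eta\sqrt s}$. The equations for $q_n$ and $p_n$ give

$$\mathbf G(s)=1-\sum_{n\ge1}\frac{b_n\phi_n(0)s^2}{s^2+\omega_n^2}.$$

By Proposition 2.2(b), $|\mathbf G(s)|\le C|s|^2$ for $\operatorname{Re}s\ge1$.

Put $\kappa_\pm=B+\eta\mp iB$, $\sigma_\pm=\kappa_\pm^2/4$ and $a=\operatorname{Re}\sigma_\pm>0$. Inverting (5.5) with $s=\sigma/t^2$ gives, for $j=0,1$,

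$$v^{(j)}(t)=\frac{t^{-2-2j}}{2\pi i}\int_{\operatorname{Re}\sigma=a}\sigma^j\,\mathbf G(\sigma/t^2)\,e^{(\sigma-\eta\sqrt\sigma)/t}d\sigma.$$

For a large fixed $R$, the part $|\sigma|\ge R$ contributes $O(e^{-2a/t})$, by the polynomial bound on $\mathbf G$. On the remaining part (2.4) applies, and it produces the two phases $\Phi_\pm(\sigma)=\sigma-\kappa_\pm\sqrt\sigma$. Along $\sigma=a+iy$,

$$\frac d{dy}\operatorname{Re}\Phi_\pm=\frac{|\kappa_\pm|}{2|\sigma|^{1/2}}\sin\big(\arg\kappa_\pm-\tfrac12\arg\sigma\big).$$

So $\operatorname{Re}\Phi_\pm$ has a unique maximum on this line. It is nondegenerate and lies at $\sigma_\pm$, where $\Phi_\pm'=0$ and $\Phi_\pm=-\sigma_\pm$. Laplace's method gives a complex constant $d\ne0$ such that

$$v^{(j)}(t)=t^{-1/2-2j}e^{-a/t}\Big(\operatorname{Re}\big(d\,\sigma_+^je^{iB(B+\eta)/(2t)}\big)+o(1)\Big),\qquad j=0,1.$$

Since $\sigma_+$ is not real, the leading terms for $j=0$ and $j=1$ never vanish together. So, for small $t$, the function $v$ has exactly one simple zero near each zero of its leading term, and no other zeros. Thus $tN(t)\to B(B+\eta)/(2\pi)$, which is (5.4). ∎

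**Remark 5.4.** In particular, the tip-mass reverses infinitely often in every transfer between distinct steady-states, however slow, including those constructed in [4]. The amplitudes of these oscillations tend to zero as $t\downarrow t_0$, so this is compatible with a tip trajectory that looks monotone. □

## Appendix A

**Proof of Proposition 2.2.** Integrating the differential equation in (2.2) and using the condition at $x=0$ gives

$$\omega_n^2b_n=(EI\phi_{n,xx})_x(L).\tag{A.1}$$

Suppose that an eigenfunction $\phi$ with frequency $\omega$ has $(EI\phi_{xx})_x(L)=0$. We may assume $\phi_{xx}(L)>0$. The vector $Y=(\phi,-\phi_x,EI\phi_{xx},-(EI\phi_{xx})_x)$ satisfies

$$-Y_x=(Y_2,\ Y_3/EI,\ Y_4,\ \omega^2\rho Y_1).$$

Hence all its components are positive on $[0,L)$. This contradicts the boundary condition $-Y_4(0)=m\omega^2Y_1(0)$. So $b_n\ne0$. The eigenvalues are also simple, since an eigenspace of dimension two would contain such a $\phi$.

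Let $\xi(x)=\int_0^x(\rho/EI)^{1/4}$, $a=\rho^{-3/8}EI^{-1/8}$ and $s=k^2$. The substitution $u=a\,y(\xi)$ turns the differential equation in (2.2) into

$$y''''+P_2y''+P_3y'+P_4y+k^4y=0,$$

with continuous coefficients independent of $k$. Let $\varepsilon_1,\dots,\varepsilon_4$ be the fourth roots of $-1$, and write $[1]$ for $1+O(1/|k|)$. Birkhoff's theorem [17, Chapter II, §4] provides, on each sector $p\pi/4\le\arg k\le(p+1)\pi/4$ and for large $|k|$, a fundamental system satisfying

$$\partial_x^lu_j=(k\varepsilon_j\xi_x)^l\,a\,e^{k\varepsilon_j\xi}[1],\qquad l=0,1,2,3,\tag{A.2}$$

uniformly in $x$. Matching the initial data gives

$$G=-c\,k\sum_j\varepsilon_j^{-3}[1]u_j,\qquad H=c'k^2\sum_j\varepsilon_j^{-2}[1]u_j,$$

with $c,c'>0$. Expanding the determinant $D$ in this basis, we obtain, with $c_2,c_3>0$,

$$H_x(L,s)=c_2k^3\sum_j\varepsilon_j^{-1}e^{k\varepsilon_j\ell}[1],$$

$$D(s)=-c_3k^4\sum_{j<l}\frac{(\varepsilon_j-\varepsilon_l)^2}{(\varepsilon_j\varepsilon_l)^3}e^{k(\varepsilon_j+\varepsilon_l)\ell}[1]=2c_3k^4\Big(\sum_{j=0}^3e^{2i^jBk}[1]+O(1)\Big).$$

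If $|\arg k|\le\theta/2<\pi/4$, the roots $e^{\pm i\pi/4}$ dominate in $H_x(L,s)$ and the term $e^{2Bk}$ dominates in $D(s)$. This proves (c).

For $k=e^{i\pi/4}\kappa$ with $|\operatorname{Im}\kappa|\le1$ and $\operatorname{Re}\kappa\to\infty$,

$$D(i\kappa^2)=-4c_3\kappa^4e^{\ell\kappa}\big(\cos\ell\kappa+O(1/|\kappa|)\big).$$

Rouché's theorem now gives (2.3), which completes (a).

Finally, let $\kappa=\sqrt{\omega_n}$ and expand $\phi_n$ in the system (A.2). Normalize the four exponentials as $e^{-\kappa\xi}$, $e^{\kappa(\xi-\ell)}$, $e^{i\kappa(\xi-\ell)}$ and $e^{-i\kappa(\xi-\ell)}$. Call the coefficients $C_1,\dots,C_4$, and let $M=\max|C_j|$. The conditions at $x=L$ give

$$C_3=-\tfrac{1-i}2C_2+O(M/\kappa),\qquad C_4=-\tfrac{1+i}2C_2+O(M/\kappa).$$

The conditions at $x=0$ give $\phi_n(0)=O(M/\kappa)$ and $\phi_{n,x}(0)=O(M/\kappa^2)$. In particular $|C_1|\le|C_3|+|C_4|+O(M/\kappa)$. Hence $|C_2|\asymp|C_3|\asymp|C_4|\asymp M$ for large $n$, and so $1=\|\underline{\phi_n}\|_X\asymp M$.

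By (A.2), $(EI\phi_{n,xx})_x(L)=c\,\kappa^3\big(2C_2+O(1/\kappa)\big)$. Together with (A.1), this gives $|b_n|\asymp1/\kappa\asymp1/n$ and proves (b). ∎
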